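# The Minimax Limit of Analytical Shrinkage with Non-Centered Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far Lassance's oracle shrinkage estimator can be improved in linear regression with Gaussian predictors, Gaussian noise and a known intercept. With $p$ predictors and $n\ge(1+\eta)p$ observations, $\eta>0$ fixed, we find the minimax excess prediction error over all models that share the oracle's seven scalar inputs, up to a factor $1+O(1/p)$ that is uniform in those inputs. It is attained by adding the sample tangency portfolio of the predictors to the shrinkage target. We also find the minimax error of rules that may depart from the true intercept, which is in general smaller.

*Keywords:* linear regression, prediction error, shrinkage, minimax lower bound, tangency portfolio

## 1. Introduction

Ordinary least squares (OLS) predicts poorly when the number of predictors is comparable to the sample size, and rescaling its coefficients is a classical remedy [1, 12]. Lassance [9] solves this approach analytically for Gaussian predictors with arbitrary mean $\mu$ and covariance matrix $\Sigma$. He shrinks OLS toward a constant vector and derives the best intensity and target as functions of seven scalar summaries of the model. This oracle is optimal within a two-parameter family. We ask what an arbitrary method could guarantee from the same seven numbers.

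The answer has the same form as the formula of [9], with one weight changed. That formula charges the target for its variance plus its squared bias. For the best possible estimator of the coefficients, the weight on the squared bias falls from $1$ to
$$\omega_1=\frac{v-1}{\theta^2+v},\qquad\text{where}\quad v=\frac{p}{n-p-1},\quad \theta^2=\mu^\top\Sigma^{-1}\mu .$$
For the best possible prediction rule, linear or not, it falls to
$$\omega_2=-\frac1{\theta^2+v+v\theta^2}.$$
Here "best" refers to the worst case over the Gaussian models that share the seven numbers. Our upper and lower bounds match up to a factor $1+O(1/p)$ when $p/n$ stays below a constant smaller than one.

Two conclusions follow, to the same accuracy. First, the excess error of the oracle of [9] exceeds the minimax error by a factor of at most $1+\theta^2+\theta^2/v$, and this factor is sharp. Second, it generally pays to predict with a wrong intercept, although the model is correctly specified and the true intercept is known.

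The closest earlier result is that of Dicker [4]. For centered Gaussian predictors, he shows that a multiple of OLS is asymptotically optimal among estimators equivariant under linear changes of the predictors. Ridge is asymptotically minimax over spheres for centered predictors with identity covariance [5], and OLS is exactly minimax when the coefficients are unrestricted [10]. Our bound allows any mean, assumes no equivariance, and is non-asymptotic. Both conclusions above are effects of the mean and disappear when $\mu=0$. Nonlinear rules are known to beat linear ones in distribution-free regression [11], whereas our gap arises in a well-specified Gaussian model.

Several ingredients come from earlier work. Regressing a vector of ones on the predictors yields the sample tangency portfolio [3]. Our estimator combines this regression with OLS, in the spirit of multi-response shrinkage [2] and the three-fund portfolio rule [8]. The lower bound integrates by parts over a prior, as in the van Trees inequality [6, 7]. The prior ties the covariance of the predictors to the coefficients, a device used for signal-to-noise estimation in [13].

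All proofs are collected in Section 6.

## 2. The minimax shrinkage rule

We use the model of [9], with the known intercept subtracted from the response:
$$y=\beta^\top x+\epsilon,\qquad x\sim N(\mu,\Sigma),\qquad \epsilon\sim N(0,\sigma^2),\qquad x\perp\epsilon, \tag{1}$$
where $\Sigma$ is positive definite and $\sigma>0$. We observe an i.i.d. sample $(\mathbf X,\mathbf y)$ of size $n$, and $x_0$ is an independent copy of $x$.

A *prediction rule* is any measurable function $F$ of $(x_0,\mathbf X,\mathbf y)$. It is *linear* if $F=\hat\beta^\top x_0$ for some estimator $\hat\beta$, which may depend on the sample in any way. Its expected out-of-sample prediction error is $\sigma^2+\mathcal E(F)$, where
$$\mathcal E(F)=\mathbb E[(F-\beta^\top x_0)^2]$$
is the *excess error*.

The oracle of [9] depends on the model through
$$\sigma^2,\quad\theta^2,\quad\beta^\top\mu,\quad 1_p^\top\mu,\quad\beta^\top\Sigma\beta,\quad 1_p^\top\Sigma\beta,\quad 1_p^\top\Sigma1_p. \tag{2}$$
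These numbers determine the bias and variance of a constant target $c1_p$,
$$m(c)=(\beta-c1_p)^\top\mu,\qquad r(c)=(\beta-c1_p)^\top\Sigma(\beta-c1_p).$$

Let $M=\Sigma+\mu\mu^\top$ and $w=M^{-1}\mu=\Sigma^{-1}\mu/(1+\theta^2)$. If the predictors were excess returns, $w$ would be proportional to the tangency portfolio. We estimate $\beta$ and $w$ by
$$\hat\beta_{ols}=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf y,\qquad \hat w=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top1_n,$$
and consider the rules
$$F=\delta\kappa+x_0^\top\big[(1-\delta)\hat\beta_{ols}+\delta(c1_p+k\hat w)\big]. \tag{3}$$
Case $j=0$ imposes $k=\kappa=0$ and is the family of [9]. Case $j=1$ imposes only $\kappa=0$, so the rule is linear. Case $j=2$ is unrestricted.

Our non-asymptotic approximations assume that, for some fixed $\eta>0$,
$$n\ge(1+\eta)p\quad\text{and}\quad p\ge p_0(\eta). \tag{4}$$
The threshold $p_0(\eta)$ and the constants in $O(\cdot)$ depend on $\eta$ only. In particular, $\theta^2$ and the signal-to-noise ratio may grow or vanish at any rate.

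**Proposition 1.** *The following holds for the rule (3) with non-random parameters.*

1. *Under (4),*
$$\mathcal E(F)=\big(1+O(1/p)\big)\big\{\delta^2B(c,k,\kappa)+(1-\delta)^2v\sigma^2\big\}, \tag{5}$$
*where*
$$B(c,k,\kappa)=\mathbb E\big[((\beta-c1_p-kw)^\top x-\kappa)^2\big]+\frac{vk^2}{1+\theta^2}.$$

2. *Let $\omega_0=1$, $\omega_1=(v-1)/(\theta^2+v)$ and $\omega_2=-1/(\theta^2+v+v\theta^2)$. In case $j$, the minimum of the expression in braces is*
$$R_j=\frac{v\sigma^2B_j}{v\sigma^2+B_j},\qquad B_j=\min_c\{r(c)+\omega_jm(c)^2\}. \tag{6}$$
*It is attained at*
$$\delta_j=\frac{v\sigma^2}{v\sigma^2+B_j},\qquad c_j=\frac{1_p^\top\Sigma\beta+\omega_j(1_p^\top\mu)(\beta^\top\mu)}{1_p^\top\Sigma1_p+\omega_j(1_p^\top\mu)^2}, \tag{7}$$
$$k_1=\frac{(1+\theta^2)m(c_1)}{\theta^2+v},\qquad k_2=\frac{(1+\theta^2)m(c_2)}{\theta^2+v+v\theta^2},\qquad\kappa_2=vk_2. \tag{8}$$

3. *Let $p\ge2$, $n>p+1$ and $m(c_0)\ne0$. Fix $\delta\neq0$, $c=c_0$ and $\kappa=0$. Then every sufficiently small $k$ with the sign of $m(c_0)$ gives a strictly smaller $\mathcal E(F)$ than $k=0$.*

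The level $c_0$ is the optimal target of [9], and $R_0$ is the excess error of that oracle up to a factor $1+O(1/p)$. Part 3 shows that when $m(c_0)\ne0$, the oracle can be improved at every sample size for which it is defined.

Our main result is that nothing improves further on (3) in the worst case. Fix attainable values of the numbers (2), and let $\mathcal C$ be the set of all models (1) with these values. Define
$$\mathcal M_1=\inf_{F\text{ linear}}\ \sup_{\mathcal C}\mathcal E(F),\qquad \mathcal M_2=\inf_{F}\ \sup_{\mathcal C}\mathcal E(F).$$
The competing rules may use the numbers (2).

**Proposition 2.** *Under (4),*
$$\mathcal M_1=\big(1+O(1/p)\big)R_1,\qquad \mathcal M_2=\big(1+O(1/p)\big)R_2.$$
*Both statements remain true if $\mathcal C$ is restricted to models in which $M$ has condition number at most $n/(n-p+3)$.*

We make three remarks. First, the bound covers ridge, lasso and principal component methods with any tuning, and it does not rely on an ill-conditioned $M$. When $n=2p$, condition number two suffices. It is a worst-case bound, so a method suited to a particular model, such as a sparse one, can do better there.

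Second, adjusting only the intercept is not enough. Setting $k=0$ and optimizing $\kappa$ in (5) gives weight zero to $m(c)^2$, whereas $\omega_2<0$. A nonzero bias reveals that $\beta-c1_p$ is partly aligned with $\Sigma^{-1}\mu$, and that direction can be estimated from the predictors alone.

Third, the gap between $\mathcal M_1$ and $\mathcal M_2$ is caused by the unknown moments. If $\mu$ and $\Sigma$ were known, any rule could be projected onto the linear functions of $x_0$ without raising its error.

## 3. Consistent estimator of the shrinkage parameters

We now remove the oracle. Let $\mathbf H$ be the hat matrix and set
$$\hat\sigma^2=\frac{|(I-\mathbf H)\mathbf y|^2}{n-p},\qquad \hat\theta^2=\frac{n-p}{|(I-\mathbf H)1_n|^2}-1 .$$
We estimate the other five numbers in (2) by the sample means, variances and covariance of $y$ and $1_p^\top x$, subtracting $\hat\sigma^2$ from the variance of $y$.

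Let $\hat F_j$ be the rule (3) with these estimates substituted into (6)–(8). To control rare events, we clip the four coefficients $1-\delta$, $\delta c$, $\delta k$ and $\delta\kappa$ to $[-\log n,\log n]$, and set them to zero if they are undefined.

**Proposition 3.** *Let the numbers (2) be fixed, and let $p\to\infty$ with $p/n\to\gamma\in(0,1)$. Then $\sup_{\mathcal C}|\mathcal E(\hat F_j)-R_j|\to0$ for $j=1,2$.*

Thus each rule attains its minimax bound asymptotically on every such class, without knowing the class.

## 4. Size of the improvement

### 4.1. Largest possible gains

**Proposition 4.** *In parts 1 and 2, let $p\ge2$ and $n>p+1$.*

1. *If $m(c_0)=0$, then $R_0=R_1=R_2$. Otherwise, $R_0>R_1>R_2$.*

2. *We have*
$$R_0\le\Big(1+\frac{\theta^2}{v}\Big)R_1,\qquad R_1\le\Big(1+\frac{v\theta^2}{\theta^2+v}\Big)R_2,\qquad R_0\le\Big(1+\theta^2+\frac{\theta^2}v\Big)R_2.$$
*None of these factors can be lowered, for any given $n$, $p$ and $\theta$.*

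3. *Let the numbers (2) be fixed, and let $p\to\infty$ with $\limsup n/p\le1$. Then $\mathcal M_1\to B_0$ and $\mathcal M_2\to\min_cr(c)$.*

By part 2, insisting on the true intercept can cost a factor arbitrarily close to $1+v\approx n/(n-p)$. By part 3, once $n\le p$, no estimator of the coefficients asymptotically improves on the bare target $c_01_p$ in the worst case.

### 4.2. Numerical illustration

Table 1 evaluates (6) at the noise level and sample-size ratios used in [9].

**Table 1: Limiting out-of-sample prediction error.** The last three columns give $\sigma^2+R_j$ as $p\to\infty$, for $\sigma^2=4$, $\theta^2=4$, $\beta^\top\Sigma\beta=1$ and $1_p^\top\mu=1_p^\top\Sigma\beta=0$. The entries are computed from the formulas, not simulated.

| | $(\beta^\top\mu)^2$ | OLS | Oracle of [9] | Minimax, linear rules | Minimax, all rules |
|---|---|---|---|---|---|
| $n=2p$ | 0 | 8.00 | 4.80 | 4.80 | 4.80 |
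| | 2 | 8.00 | 5.71 | 4.80 | 4.65 |
| | 4 | 8.00 | 6.22 | 4.80 | 4.49 |
| $n=5p$ | 0 | 5.00 | 4.50 | 4.50 | 4.50 |
| | 2 | 5.00 | 4.75 | 4.39 | 4.38 |
| | 4 | 5.00 | 4.83 | 4.23 | 4.19 |

A larger bias raises the error of the constant-target oracle but lowers the minimax error over all rules.

## 5. Conclusion

For Gaussian predictors and $p/n$ bounded below one, we have found the best worst-case prediction error attainable from the inputs of the analytical shrinkage oracle, up to relative error $O(1/p)$. One extra target, the sample tangency portfolio, exhausts the gain available to linear rules. A shift of the intercept exhausts the gain available to all rules. Our guarantee for the feasible rules is only asymptotic, with the numbers (2) held fixed, and we do not treat non-Gaussian predictors.

## 6. Proofs of results

### 6.1. Preliminaries

For functions of one observation $(x,y)$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Boldface denotes the vector or matrix of sample values. We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_j$ for the $L^j$ norm. The estimates in this subsection assume (4), and $C$ denotes constants depending only on $\eta$. Note that $n-p\ge n/C$.

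**Coordinates.** Let $\mathcal X$ be the space of linear functions of $x$, and let $\Pi$ be the orthogonal projection onto it. Set
$$f=\beta^\top x=\Pi y,\qquad z=1_p^\top x,\qquad g=w^\top x=\Pi1,\qquad\mathcal U=\operatorname{span}(1,y,z).$$
Then $\|g\|^2=\theta^2/(1+\theta^2)$ and $\|1-g\|^2=1/(1+\theta^2)$.

Let $q=p-3$. Choose an orthonormal basis $(D,N)\in\mathbb R^3\times\mathbb R^q$ of $\mathcal X$ such that $D_1=z/\|z\|$ and $f,g\in\operatorname{span}(D)$. We have $\mathbb EN_j=\langle N_j,g\rangle=0$. Hence $N$ is standard normal and independent of $(D,\epsilon)$. The vector $D$ is normal with mean $\nu$ and covariance $I-\nu\nu^\top$, where $|\nu|=\|g\|<1$.

Let $(D^0,N^0)$ be the coordinates of $x_0$, and define
$$P=\mathbf N(\mathbf N^\top\mathbf N)^{-1}\mathbf N^\top,\quad A=\mathbf D^\top(I-P)\mathbf D,\quad u=\mathbf N(\mathbf N^\top\mathbf N)^{-1}N^0,\quad\bar v=\frac q{n-q}.$$
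Both $\bar v$ and $q/(n-q-1)$ equal $(1+O(1/p))v$.

**Lemma 1.** *Let $d,d'$ be affine functions of $(D,\epsilon)$.*

*(a) The variables $\mathbf d^\top\mathbf d'$ and $\mathbf d^\top P\mathbf d'$ have means $n\langle d,d'\rangle$ and $q\langle d,d'\rangle$. Each is within $C\sqrt n\,\|d\|\|d'\|$ of its mean in $L^{16}$.*

*(b) $\|A^{-1}\|_{16}\le C/n$.*

*(c) $\||u|^2-\bar v\|_{16}\le C/\sqrt n$, $\|u^\top\mathbf d\|_{16}\le C\|d\|$, and $\mathbb E[uu^\top\mid P]=P/(n-q-1)$.*

*Proof.* (a) Since $d$ is Gaussian, $\|d\|_{32}\le C\|d\|$. The claim for $\mathbf d^\top\mathbf d'$ follows from the Marcinkiewicz–Zygmund inequality. The matrix $P$ is a uniformly random projection of rank $q$, independent of $(\mathbf d,\mathbf d')$. For a fixed unit vector $o$, the variable $o^\top Po$ is $\mathrm{Beta}(q/2,(n-q)/2)$, so it is within $C/\sqrt n$ of its mean $q/n$ in $L^{16}$. By polarization, given $(\mathbf d,\mathbf d')$, the variable $\mathbf d^\top P\mathbf d'-(q/n)\mathbf d^\top\mathbf d'$ has mean zero and $L^{16}$ norm at most $C|\mathbf d||\mathbf d'|/\sqrt n$. This proves (a).

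(b) The trace of $A^{-1}$ is unchanged by rotating $D$, so we may take $\nu$ along the first axis. The columns of $[\mathbf D,\mathbf N]$ are then independent, and all but the first are standard normal. The number $1/(A^{-1})_{ii}$ is the squared distance from column $i$ to the span of the others. For $i=2,3$, it is $\chi^2_{n-p+1}$. For $i=1$, it is $|\mathbf D_1|^2$ times an independent $\mathrm{Beta}((n-p+1)/2,(p-1)/2)$ variable.

For $s>0$, put $\rho=1+2s(1-|\nu|^2)$. Since $(1+2s)/\rho=1+2s|\nu|^2/\rho$,
$$\mathbb Ee^{-sD_1^2}=\rho^{-1/2}e^{-s|\nu|^2/\rho}\le(1+2s)^{-1/2}.$$
Negative moments are positive mixtures of Laplace transforms, so those of $|\mathbf D_1|^2$ are at most those of $\chi_n^2$. Therefore $\|\operatorname{tr}A^{-1}\|_{16}\le3\|1/\chi^2_{n-p+1}\|_{16}\le C/n$.

(c) The variable $|u|^2$ is distributed as $\chi^2_q/\chi^2_{n-q+1}$, with independent numerator and denominator. This gives the first bound. The second holds because $u$ is rotation invariant and independent of $\mathbf d$. Finally, $U=\mathbf N(\mathbf N^\top\mathbf N)^{-1/2}$ is independent of $\mathbf N^\top\mathbf N$, with $P=UU^\top$ and $\mathbb E[uu^\top\mid\mathbf N]=U(\mathbf N^\top\mathbf N)^{-1}U^\top$. The last claim follows from $\mathbb E(\mathbf N^\top\mathbf N)^{-1}=I/(n-q-1)$. ∎

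**OLS predictions.** Let $W=(W_D,W_N)$ be the inverse Gram matrix of $[\mathbf D,\mathbf N]$ applied to $(D^0,N^0)$. Block inversion gives
$$W_D=A^{-1}(D^0-\mathbf D^\top u),\qquad W_N=(\mathbf N^\top\mathbf N)^{-1}(N^0-\mathbf N^\top\mathbf DW_D). \tag{9}$$
Lemma 1 and Hölder's inequality give $\|W_D\|_8\le C/n$.

The OLS prediction of a response $t$ does not depend on the basis of $\mathcal X$. It equals
$$T(t)=(\mathbf DW_D+\mathbf NW_N)^\top\mathbf t,$$
and $T(t)=t(x_0)$ when $t\in\mathcal X$. For $t\in\mathcal U$, $\iota\in\mathbb R$ and $s>0$, set
$$h=\Pi t+\iota-f,\qquad e=t-\Pi t,\qquad J_s(t,\iota)=\|h\|^2+s\|e\|^2.$$
Here $h$ is affine in $D$, and $e$ is affine in $(D,\epsilon)$. Since $p/n\le\min(1,v)$,
$$\frac{\|h\|^2+\|e\|^2}{n}\le\frac{J_v(t,\iota)}{p}. \tag{10}$$

**Lemma 2.** *For all $t\in\mathcal U$ and $\iota\in\mathbb R$, we have $\mathcal E(\iota+T(t))=(1+O(1/p))J_v(t,\iota)$ and $\|T(t)\|_4\le C\|t\|$.*

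*Proof.* Let $\xi=\mathbf D^\top(I-P)\mathbf e$ and $b=A^{-1}\xi$. By (9),
$$T(e)=b^\top D^0+u^\top(\mathbf e-\mathbf Db). \tag{11}$$
Since $\mathbb E[De]=0$, Lemma 1 gives $\mathbb E\xi=0$, $\|\xi\|_{16}\le C\sqrt n\|e\|$ and $\|b\|_8\le C\|e\|/\sqrt n$. Together with (11), this proves the $L^4$ bound.

Lemma 1(a) also gives $\|A-(n-q)I\|_{16}\le C\sqrt n$. Hence
$$|\mathbb Eb|=\frac{\big|\mathbb E[A^{-1}((n-q)I-A)\xi]\big|}{n-q}\le\frac{C\|e\|}n .$$
The error of the rule is $h(x_0)+T(e)$. The vector $u$ is linear in $N^0$, which is centered and independent of everything else, and $b$ depends on $\mathbf N$ only through $P$. So (11) and Lemma 1(c) yield
$$\mathcal E(\iota+T(t))=\|h\|^2+2\,\mathbb E[hD]^\top\mathbb Eb+\mathbb E|b|^2+\frac{\mathbb E|P(\mathbf e-\mathbf Db)|^2}{n-q-1}.$$
By Lemma 1, $\mathbb E|P\mathbf e|^2=q\|e\|^2$, while $\mathbb E|b^\top\mathbf D^\top P\mathbf e|$ and $\mathbb E|\mathbf Db|^2$ are at most $C\|e\|^2$. Also $|\mathbb E[hD]|\le\|h\|$. The excess error is therefore within $C(\|h\|^2+\|e\|^2)/n$ of $\|h\|^2+q\|e\|^2/(n-q-1)$. Now apply (10). ∎

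### 6.2. Proof of Proposition 1

*Part 1.* The rule (3) is $\iota+T(t)$ with $t=(1-\delta)y+\delta(cz+k)$ and $\iota=\delta\kappa$. Then
$$h=-\delta(f-cz-kg-\kappa),\qquad e=(1-\delta)\epsilon+\delta k(1-g).$$
Thus $J_v(t,\iota)$ is the expression in braces in (5), and Lemma 2 applies.

*Part 2.* Write $m=m(c)$ and $r=r(c)$. Since $\langle f-cz,g\rangle=m$,
$$B(c,k,0)=r+m^2-2km+k^2\frac{\theta^2+v}{1+\theta^2}.$$
If $\kappa$ is free, its best value is $m-k\theta^2/(1+\theta^2)$, which leaves
$$r-\frac{2km}{1+\theta^2}+k^2\frac{\theta^2+v+v\theta^2}{(1+\theta^2)^2}.$$
Minimizing these expressions over $k$ gives (8) and the values $r+\omega_jm^2$. Moreover,
$$1+\omega_1\theta^2=\frac{v(1+\theta^2)}{\theta^2+v}>0,\qquad1+\omega_2\theta^2=\frac{v(1+\theta^2)}{\theta^2+v+v\theta^2}>0. \tag{12}$$
So $\Sigma+\omega_j\mu\mu^\top$ is positive definite, and $r+\omega_jm^2$ is nonnegative and strictly convex in $c$. Minimizing over $c$ and then $\delta$ gives (6) and (7).

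The pairs $(t,\iota)$ with $\delta\neq0$ are dense, so we have also shown that
$$R_1=\min_{t\in\mathcal U}J_v(t,0),\qquad R_2=\min_{t\in\mathcal U,\ \iota\in\mathbb R}J_v(t,\iota). \tag{13}$$
The minima are attained with any positive number in place of $v$.

*Part 3.* Write $|d|_M^2=d^\top Md$. For $n>p+1$, Proposition 1 of [9] shows that $\mathbb E(\mathbf X^\top\mathbf X)^{-1}$ is finite. Hence $\mathbb E|\hat w|_M^2\le n\,\mathbb E\operatorname{tr}(M(\mathbf X^\top\mathbf X)^{-1})<\infty$. Since $\mathbb E[\hat\beta_{ols}\mid\mathbf X]=\beta$,
$$\mathcal E(F)=(1-\delta)^2\,\mathbb E|\hat\beta_{ols}-\beta|^2_M+\delta^2\,\mathbb E|\beta-c_01_p-k\hat w|_M^2 .$$
The derivative at $k=0$ is $-2\delta^2(\beta-c_01_p)^\top M\,\mathbb E\hat w$. It suffices to show that $\mathbb E\hat w$ is a positive multiple of $M^{-1}\mu$.

After a linear change of predictors, $\Sigma=I$ and $\mu=(\theta,0,\dots,0)$ with $\theta>0$. Condition on the first column $\mathbf d$ of $\mathbf X$. The orthogonal map of $\mathbb R^n$ that fixes $\mathbf d$ and negates $\mathbf d^\perp$ preserves the conditional law of $\mathbf X$. In $\mathbb E[\hat w\mid\mathbf d]$ we may therefore replace $1_n$ by its projection onto $\mathbf d$, which gives
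$$\mathbb E[\hat w\mid\mathbf d]=(\mathbf d^\top1_n/|\mathbf d|^2,0,\dots,0).$$
The first entry has positive mean, because the density at $\mathbf d$ exceeds that at $-\mathbf d$ whenever $\mathbf d^\top1_n>0$. ∎

### 6.3. Proof of Proposition 2

The parameters (7)–(8) are constant on $\mathcal C$, so Proposition 1 gives the upper bounds. For the lower bounds, fix $j\in\{1,2\}$ and one model in $\mathcal C$, with coordinates $(D,N)$.

**Step 1: a prior on $\mathcal C$.** Let $\tau=1-q/n$, and let $Q$ be a fixed orthogonal matrix with first column $1_p/\sqrt p$. For $O\in SO(p-1)$, keep the response $y$ and replace the predictors by
$$x^O=\frac{\|z\|}{\sqrt p}\,Q\tilde x,\qquad \tilde x=\big(D_1,\ O(\sqrt\tau D_2,\sqrt\tau D_3,N)\big).$$
The new predictors span $\mathcal X$, and $1_p^\top x^O=z$. Thus $f$, $g$ and $z$ are unchanged, and so are the numbers (2). The second moment matrix of $x^O$ has condition number $1/\tau=n/(n-p+3)$.

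Draw $O$ from Haar measure, independently of everything else. It suffices to bound the average excess error from below. Observing $x^O$ is equivalent to observing $\tilde x$, with the same linear rules. Let $\mathcal O$ denote the observations, consisting of the sample and the test predictors.

**Step 2: the optimal residual is a projected score.** Let $(t,\iota)$ minimize $J_{\bar v}$, subject to $\iota=0$ if $j=1$, and let $h$ and $e$ be the associated functions. The rule $F^*=\iota+T(t)$ is a function of $\mathcal O$, since $t$ is a fixed combination of $1$, $y$ and $z$. By (13) and Lemma 2,
$$J_v(t,\iota)=(1+O(1/p))R_j,\qquad\mathcal E(F^*)=(1+O(1/p))R_j. \tag{14}$$
The first-order conditions are
$$\langle h,\Pi t'\rangle+\bar v\langle e,t'-\Pi t'\rangle=0\quad\text{for all }t'\in\mathcal U, \tag{15}$$
together with $\mathbb Eh=0$ if $j=2$.

Set $a=-\mathbb E[Dh]/\bar v\in\mathbb R^3$, so that $\Pi h=-\bar v\,a^\top D$. Taking $t'=z$ in (15) gives $a_1=0$. Write $f=\beta_D^\top D$. The derivatives, in the direction $a$ of $D$, of the log densities of $D$ and of $(D,y)$ are
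$$\psi=-a^\top(I-\nu\nu^\top)^{-1}(D-\nu),\qquad S=\psi+\frac{a^\top\beta_D}{\sigma^2}\,\epsilon .$$
Direct calculation gives $\mathbb E\psi=\mathbb ES=\mathbb E[Sy]=0$ and $\Pi S=\Pi\psi=-a^\top D$.

For $t'\in\{1,y\}$, (15) now gives
$$\langle S-\Pi S,t'-\Pi t'\rangle=-\langle\Pi S,\Pi t'\rangle=-\langle h,\Pi t'\rangle/\bar v=\langle e,t'-\Pi t'\rangle .$$
Both $S-\Pi S$ and $e$ lie in $\operatorname{span}(1-g,\epsilon)$, so they are equal. Define
$$\varphi=S+\tau a^\top D=e-\frac qn\,a^\top D,\qquad\varphi_0=\psi(D^0)+\tau a^\top D^0. \tag{16}$$

The function $\bar v\psi-h$ is orthogonal to $\mathcal X$. If $j=2$, it is also orthogonal to the constants. Being affine in $x$, it then vanishes.

**Step 3: integration by parts.** Fix $\mathcal O$. The coordinates $(D^i,N^i)$ of observation $i$ are then functions of $O$. The posterior density of $O$ with respect to Haar measure is proportional to $e^{L(O)}$, where
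$$L(O)=\log\pi_0(D^0)+\sum_{i=1}^n\log\pi(D^i,y_i)-\frac12\sum_{i=0}^n|N^i|^2$$
and $\pi_0,\pi$ are the densities of $D$ and $(D,y)$. The Jacobian does not depend on $O$.

For $l=1,\dots,q$, multiply $O$ on the right by the one-parameter group of rotations in the plane spanned by $(a_2,a_3,0,\dots,0)$ and the axis of $N_l$. If $a=0$, take the trivial group. Choose its speed and orientation so that the derivative $\partial_l$ satisfies
$$\partial_lD^i=aN^i_l,\qquad\partial_lN^i_l=-\tau a^\top D^i,$$
with the other coordinates of $N^i$ fixed. This is a rotation of $(\sqrt\tau D_2,\sqrt\tau D_3,N)$, and it leaves $D_1$ fixed because $a_1=0$. By (16),
$$\partial_lL=\varphi_0N^0_l+\sum_{i=1}^n\varphi_iN_l^i.$$

The vector $(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\tilde x_0$ is a function of $\mathcal O$ alone. Its last $p-1$ entries equal $O(W_{D,2}/\sqrt\tau,\,W_{D,3}/\sqrt\tau,\,W_N)$. The vector in parentheses therefore rotates in the same way as $(\sqrt\tau D_2,\sqrt\tau D_3,N)$, which gives
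$$\partial_lW_{N,l}=-a^\top W_D.$$
Invariance of Haar measure implies $\int\partial_l(W_{N,l}\,e^L)\,dO=0$. Summing over $l$, we obtain
$$\mathbb E[\Xi\mid\mathcal O]=0,\qquad\Xi=(\mathbf NW_N)^\top\boldsymbol\varphi+\lambda\varphi_0-q\,a^\top W_D,\qquad\lambda=W_N^\top N^0. \tag{17}$$

**Step 4: comparing $\Xi$ with the error of $F^*$.** Let $\zeta=\mathbf D^\top\boldsymbol\varphi+qa$, which has mean zero by (16). Then
$$\Xi=T(\varphi)-W_D^\top\zeta+\lambda\varphi_0.$$
We have $T(\varphi)=T(e)-(q/n)a^\top D^0$ and $\bar v\tau=q/n$. Therefore
$$\Xi=\bar v\psi(D^0)+T(e)+\Delta,\qquad\Delta=(\lambda-\bar v)\varphi_0-W_D^\top\zeta. \tag{18}$$

By (9), $\lambda=|u|^2-u^\top\mathbf DW_D$. Lemma 1 gives $\|\lambda-\bar v\|_4\le C/\sqrt n$ and $\|\zeta\|_4\le C\sqrt n\|\varphi\|$. Since $\varphi_0$ is distributed as $\mathbb E[\varphi\mid D]$, we also have $\|\varphi_0\|_4\le C\|\varphi\|$. Finally, $q/n\le\bar v$ and $\bar v|a|\le\|h\|$ give $\|\varphi\|^2\le\|e\|^2+\|h\|^2$. Using $\|W_D\|_4\le C/n$, (10) and (14), we conclude that
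$$\mathbb E\Delta^2\le\frac{C\|\varphi\|^2}{n}\le\frac{CR_j}p. \tag{19}$$

**Step 5: conclusion.** Let $F$ be any rule with finite average excess error, linear if $j=1$. Put
$$Z=F-F^*,\qquad Y=F^*-f(x_0)=h(x_0)+T(e).$$
Both $Z$ and $\Xi$ are square integrable, so (17) gives $\mathbb E[Z\Xi]=0$.

We also have $\mathbb E[Z\,(\bar v\psi-h)(x_0)]=0$. For $j=2$, the second factor is zero. For $j=1$, it is orthogonal to $\mathcal X$, and $Z\in\mathcal X$ given $O$ and the sample. By (18), $\mathbb E[ZY]=-\mathbb E[Z\Delta]$. Hence the average excess error of $F$ is
$$\mathbb E(Y+Z)^2=\mathbb EY^2+\mathbb E(Z-\Delta)^2-\mathbb E\Delta^2\ge\mathbb EY^2-\mathbb E\Delta^2.$$
By (14) and (19), this is at least $(1-C/p)R_j$. ∎

### 6.4. Proof of Proposition 3

Constants in this proof may depend on $\gamma$ and the numbers (2). We have $\hat\sigma^2\sim\sigma^2\chi^2_{n-p}/(n-p)$. By equations (41)–(44) of [9], $|(I-\mathbf H)1_n|^2$ is distributed as $nV_2/(V_1+V_2)$, with independent $V_1\sim\chi^2_p(n\theta^2)$ and $V_2\sim\chi^2_{n-p}$. The remaining estimates are sample moments of a fixed bivariate normal law.

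By Chebyshev's inequality, each estimate is within any fixed distance of its target with probability $1-O(1/n)$. The four coefficients of the rule are continuous in (2) and $v$, near the true values and $v=\gamma/(1-\gamma)$. So for each $s>0$, the event that some estimated coefficient errs by more than $s$ has probability at most $C_s/n$.

These coefficients multiply $T(y)$, $z(x_0)$, $T(1)$ and $1$, which are bounded in $L^4$ by Lemma 2. Let $F_j$ be the oracle rule. Clipping and the Cauchy–Schwarz inequality give
$$\mathbb E(\hat F_j-F_j)^2\le Cs^2+C_s(\log n)^2/\sqrt n,$$
uniformly on $\mathcal C$. Let $n\to\infty$ and then $s\to0$. Since $R_j$ is bounded and $\mathcal E(F_j)=R_j+o(1)$, the result follows. ∎

### 6.5. Proof of Proposition 4

*Part 1.* We have $\omega_0>\omega_1>\omega_2$. If $m(c_i)=0$ for some $i$, then $r'(c_i)=0$. In that case $c_i$ minimizes all three strictly convex functions in (6), and the $B_j$ coincide. Otherwise, for $i=0,1$,
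$$B_{i+1}\le r(c_i)+\omega_{i+1}m(c_i)^2<B_i.$$

*Part 2.* The Cauchy–Schwarz inequality gives $m(c)^2\le\theta^2r(c)$. Hence, for $i<j$,
$$B_i\le\frac{1+\omega_i\theta^2}{1+\omega_j\theta^2}\,B_j .$$
The map $B\mapsto v\sigma^2B/(v\sigma^2+B)$ is increasing, concave and zero at zero, so the same inequality holds for $R_i$ and $R_j$. By (12), these are the stated factors.

If $\theta=0$, the factors equal one and are attained. If $\theta>0$, take $\Sigma=I$, $\mu\perp1_p$ and $\beta=s\mu$. Then $B_j=s^2\theta^2(1+\omega_j\theta^2)$, and the ratios tend to the stated factors as $s\to0$.

*Part 3.* The minimax errors are nonincreasing in $n$, because a rule may ignore observations. Apply Proposition 2 with sample size $\lceil(1+\eta)p\rceil$, let $p\to\infty$, and then let $\eta\to0$. In this limit $v\to\infty$, $\omega_1\to1$ and $\omega_2\to0$, so $R_1\to B_0$ and $R_2\to\min_cr(c)$. This gives the lower bounds. The rules $c_01_p^\top x_0$ and $m(c)+c1_p^\top x_0$ use no data and have excess errors $B_0$ and $r(c)$, which gives the upper bounds. ∎
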